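\documentclass[pra,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newcommand{\para}[1]{\medskip{\em #1}\/.---}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\SK}{{\rm SK}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\bE}{\mathbb E}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}

\begin{document}

\title{Spin systems in a transverse random energy field: Gibbs state of the Sherrington-Kirkpatrick model and a general free-energy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy density of the Sherrington-Kirkpatrick (SK) model in a transverse random energy field is known to be the maximum of two classical ones.
At every positive temperature and field, we determine its partition function up to a factor $1+o(1)$ and its Gibbs state up to $o(1)$ in trace norm.
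Combined with known classical results, this establishes the low-temperature 1RSB-fullRSB transition at the level of overlap distributions.
We then replace the SK term by any Hamiltonian that has polynomially bounded norm and is independent of the field, and derive a variational formula for the free energy.
For traceless classical Hamiltonians of this kind with finite limiting free energy, the maximum formula holds at all temperatures and fields if and only if the energy density of a uniformly random configuration tends to zero in probability.
We solve a two-body model for which it fails.
\end{abstract}

\maketitle

\para{Introduction}
The Sherrington-Kirkpatrick (SK) model~\cite{SK} and the random energy model (REM)~\cite{Der} are the standard examples of full and one-step replica symmetry breaking (fullRSB and 1RSB).
Their free energies are known rigorously~\cite{Tal,Bov}, as are their overlap distributions~\cite{Bov,AL,Lop}.

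Among quantum spin glasses, the REM in a uniform transverse field is particularly well understood.
Its free energy, predicted by Goldschmidt~\cite{Gol} and proved by Manai and Warzel~\cite{MW20}, is the maximum of those of its two terms.
Later work covers hierarchical potentials and longitudinal fields~\cite{MW22}, the limit of $p$-spin interactions~\cite{KMW}, and order-one corrections to the free energy and the low-lying spectrum~\cite{MW23}.
In these works the off-diagonal term is a sum of single-spin fields.

Shiraishi~\cite{Shi} allowed this term to be interacting.
He proved the maximum formula for an SK model along $z$ plus a REM along $x$, inferred a 1RSB-fullRSB transition, and stated the same formula for general few-body classical Hamiltonians.
That result fixes $\ln Z$ up to $o(N)$, which does not determine the Gibbs state.
It also leaves open how far the formula extends.

In this Letter we address both points.
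For the SK model we reduce the error in $\ln Z$ from $o(N)$ to $o(1)$ and identify the Gibbs state.
For an arbitrary Hamiltonian of polynomially bounded norm, with no assumption of locality or commutativity, we express the free energy as a deterministic variational problem.
Evaluating it gives an exact criterion for the maximum formula in classical systems with finite free energy, and shows that Theorem 2 of Ref.~\cite{Shi} needs an additional hypothesis.

\para{Gibbs state of the quantum spin-glass model}
Consider $N$ spins with Pauli operators $S_i^z$, and let $\ket\xi$, $\xi\in\{\pm\}^N$, be the $x$ basis.
We study
\begin{equation}
H=A+\Gamma R,\qquad R=\sum_\xi E_\xi\ket\xi\bra\xi ,
\end{equation}
where $\Gamma>0$ and the $E_\xi$ are independent $\mathcal N(0,N)$ variables.
Put $Z=\Tr e^{-\beta H}$ and $\rho=e^{-\beta H}/Z$.
With the sign convention of Ref.~\cite{Shi}, the free energy density is $f_N=(\beta N)^{-1}\ln Z$.
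We first take
\begin{equation}
A=H_\SK=N^{-1/2}\sum_{i<j}J_{ij}S_i^zS_j^z ,
\end{equation}
with independent standard Gaussian $J_{ij}$, independent of $R$.

Write $Z_\SK,\rho_\SK$ and $Z_R,\rho_R$ for the partition functions and Gibbs states of $H_\SK$ and of $\Gamma R$.
Their free energy densities converge almost surely to limits $f_\SK$ and $f_R$~\cite{Tal,Bov}.
With $\beta_c=\sqrt{2\ln2}$,
\begin{equation}
f_R=\begin{cases}\beta^{-1}\ln2+\beta\Gamma^2/2,&\beta\Gamma\le\beta_c,\\ \Gamma\beta_c,&\beta\Gamma\ge\beta_c .\end{cases}
\end{equation}
The convex function $\beta f_\SK$ is differentiable~\cite{Pan} and equals $\ln2+\beta^2/4$ for $\beta<1$~\cite{ALR}.
Hence
\begin{equation}
u_\SK=\partial_\beta(\beta f_\SK),\quad u_R=\partial_\beta(\beta f_R)=\Gamma\min(\beta\Gamma,\beta_c)
\end{equation}
are positive and continuous.
Define the weights
\begin{equation}
w_\SK=e^{\beta\Gamma^2/u_\SK}Z_\SK,\qquad w_R=e^{\beta/(2u_R)}Z_R .
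\end{equation}

Let $\cE_1\le\cE_2\le\cdots$ be the eigenvalues of $H$, and put
\begin{equation}
\varphi_\kappa(x)=\tfrac12\big(x-\sqrt{x^2+4\kappa N}\big).
\end{equation}
Apply $\varphi_{\Gamma^2}$ to the eigenvalues of $H_\SK$ and $\varphi_{1/2}$ to those of $\Gamma R$.
Merge the two lists, with multiplicities, into $\tilde\cE_1\le\tilde\cE_2\le\cdots$.

\begin{thm}\label{t:SK}
Let $A=H_\SK$.
Almost surely, the following hold as $N\to\infty$, uniformly for $(\beta,\Gamma)$ in compact subsets of $(0,\infty)^2$.

(a) For each $c>0$, we have $\cE_k-\tilde\cE_k=O(N^{-1/7})$ uniformly over $k\le2^N$ with $\min(\cE_k,\tilde\cE_k)\le-cN$.

(b) $Z=(1+o(1))(w_\SK+w_R)$.

(c) The Gibbs state satisfies
\begin{equation}
\Big\|\rho-\frac{w_\SK\rho_\SK+w_R\rho_R}{w_\SK+w_R}\Big\|_1\to0 .
\end{equation}
\end{thm}

Part (b) contains the main result of Ref.~\cite{Shi}, namely $f_N\to\max(f_\SK,f_R)$.
Because the statement is uniform, it also describes the region where the two phases coexist.

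To see the symmetry breaking, measure two copies of $\rho$ with the same disorder in the $z$ basis, and let $q^z=N^{-1}\sum_i\sigma_i\sigma_i'$ be the overlap of the outcomes.
Define $q^x$ in the same way with the $x$ basis.
We quote three facts on disorder-averaged laws.
In the SK model, the absolute overlap converges in law to the Parisi measure~\cite[Theorem 1.2]{AL}.
For $\beta>1$, the support of that measure is a nontrivial interval $[0,q_\beta]$~\cite{Lop}.
In the REM with $m=\beta_c/(\beta\Gamma)<1$, the overlap law converges to $m\delta_0+(1-m)\delta_1$~\cite{Bov}.

\begin{cor}\label{c:RSB}
Let $\beta f_\SK>2\ln2$, which holds for all large $\beta$, and set $\Gamma_c=f_\SK/\beta_c$.
For $0<\Gamma<\Gamma_c$, the disorder-averaged law of $|q^z|$ tends to the fullRSB Parisi measure, and $q^x\to0$ in probability.
For $\Gamma>\Gamma_c$, that of $q^x$ tends to the 1RSB law $m\delta_0+(1-m)\delta_1$, and $q^z\to0$ in probability.
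\end{cor}

Indeed, the hypothesis forces $\beta>1$ and $\beta\Gamma_c>\beta_c$, so $f_R-f_\SK$ has the sign of $\Gamma-\Gamma_c$.
By Theorem~\ref{t:SK}(c), $\rho$ then approaches $\rho_\SK$ or $\rho_R$.
Measurement does not increase the trace distance, and a state diagonal in one basis gives uniform outcomes in the other.

\para{Extension to general spin systems}
Now let $A$ be any Hermitian operator on the $N$ spins.
We take it deterministic; a random $A$ independent of $R$ is handled by conditioning.
Write $\|\psi\|_4^4=\sum_\xi|\braket{\xi|\psi}|^4$ and
\begin{equation}
\Lambda_M(t)=\max_{\psi_1,\dots,\psi_M}\ \min_{j}\big[t\|\psi_j\|_4^2-\braket{\psi_j|A|\psi_j}\big],
\end{equation}
where the maximum is over orthonormal families.
Define
\begin{equation}\label{Phi}
\Phi_N=\frac1N\max_{\substack{1\le M\le2^N\\0\le s\le\ln M}}\Big[\frac{\ln M-s}{\beta}+\Lambda_M\big(\Gamma\sqrt{2Ns}\big)\Big].
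\end{equation}
The interpretation is that, out of $M$ trial states, a fraction $e^{-s}$ gains the energy $\Gamma\sqrt{2Ns}\,\|\psi\|_4^2$ from the disorder.
The same balance for a single state underlies the optimal-fluctuation theory of band tails~\cite{HL}.

\begin{thm}\label{t:gen}
Fix $b\ge2$ and $\Gamma>0$.
There are $c_0$ and $N_0$, depending only on $b$ and $\Gamma$, such that for $N\ge N_0$, $\beta>0$ and $\|A\|\le N^b$,
\begin{equation}
|f_N-\Phi_N|\le c_0(1+\beta^{-1})N^{-1/4}\sqrt{\ln N}
\end{equation}
with probability at least $1-e^{-\sqrt N/3}$.
\end{thm}

In two broad situations the free energy has a simpler form.
Let $D$ be the diagonal part of $A$ in the $x$ basis, and let $f_N^D$ be the free energy density of the classical model $D+\Gamma R$.

\begin{thm}\label{t:explicit}
Fix $\beta,\Gamma>0$.
Assume that $\|A\|\le N^b$ and that $f_A=\lim_N(\beta N)^{-1}\ln\Tr e^{-\beta A}$ exists and is finite.

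(a) If $\max_\xi\|(A-D)\ket\xi\|=o(N)$, then almost surely $f_N-\max(f_A,f_N^D)\to0$.

(b) Suppose there is a probability measure $\mu$ on $\mathbb R$ such that, for every bounded Lipschitz $F$,
\begin{equation}\label{mu}
\max_{\xi,\xi'}\Big|\braket{\xi|F(-A/N)|\xi'}-\delta_{\xi\xi'}\!\int\! F\,d\mu\Big|\to0 .
\end{equation}
Then $e_0=\sup\operatorname{supp}\mu$ is finite.
For $e>e_0$, define $r(e)$ by $1/r(e)=\int\mu(dx)/(e-x)$.
Almost surely,
\begin{equation}\label{imp}
f_N\to\max\bigg\{f_A,\sup_{\substack{e>e_0\\ r(e)\le\Gamma\beta_c}}\Big[e+\frac{\ln2}{\beta}-\frac{r(e)^2}{2\beta\Gamma^2}\Big]\bigg\},
\end{equation}
with $\sup\emptyset=-\infty$.
If \eqref{mu} holds only for $\xi=\xi'$, the right-hand side is still a lower bound on $\liminf f_N$.
\end{thm}

Part (a) covers short-range quantum lattice models with bounded interactions, such as the Heisenberg model, whenever $f_A$ exists: their energy variance in a product state is $O(N)$.
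Part (b) gives a criterion for classical systems.

\begin{cor}\label{c:iff}
Let $A$ be traceless and diagonal in the $z$ basis, with values $A(\sigma)$.
Assume that $\|A\|\le N^b$ and that $f_A$ exists and is finite for every $\beta>0$.
Then
\begin{equation}\label{max}
f_N\to\max(f_A,f_R)\quad\text{almost surely}
\end{equation}
holds for every $\beta,\Gamma>0$ if and only if $A(\sigma)/N\to0$ in probability for uniformly distributed $\sigma$.
\end{cor}

The criterion holds if the squares of the interaction coefficients sum to $o(N^2)$, whatever the number of spins in each interaction.
It fails for the antiferromagnet $A=\sum_{i<j}S_i^zS_j^z$, for which $f_A=\beta^{-1}\ln2+1/2$.
We show below that in this case
\begin{equation}\label{AF}
f_N\to f_A+\max_{\substack{y\ge0\\ y\le2\Gamma\beta_c\,\omega(y)}}\frac{y^2}{2}\Big[1-\frac1{4\beta\Gamma^2\omega(y)^2}\Big],
\end{equation}
where $\omega(y)=e^{y^2/2}\int_y^\infty e^{-x^2/2}dx$.
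Since $\omega$ decreases from $\sqrt{\pi/2}$, the limit exceeds $f_A$ exactly when $2\pi\beta\Gamma^2>1$.
This includes $\beta=10$, $\Gamma=1/4$, where $f_R<f_A$.

This model has bounded two-body coefficients and a limiting free energy, so it is a counterexample to Theorem 2 of Ref.~\cite{Shi} as stated there.
That proof discards the coupling of each deep REM configuration to its neighbors, which here has norm of order $N$.
The SK theorem of Ref.~\cite{Shi} is unaffected.

\para{Proof of Theorem~\ref{t:SK}: spectrum}
The second-order energy shift was predicted for a uniform field in Ref.~\cite{Jor} and proved in Ref.~\cite{MW23}.
From the latter we take the idea of combining a Schur complement with matrix concentration.
Here we eliminate the bulk of both terms at once.

Put $B=\Gamma R$, $\ep=N^{-1/6}$ and $\delta=N^{-1/7}$.
Let $P$ and $Q$ be the spectral projections of $A$ and $R$ onto eigenvalues of modulus larger than $\ep N$.
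Error terms refer to the operator norm, and $X\simeq Y$ means that $X-Y=O(N^{-k})$ for every $k$.
Almost surely, for large $N$, we have $\|A\|,\|R\|\le2N$ and
\begin{gather}
PQ\simeq0,\quad PRP\simeq0,\quad PR^2P\simeq NP,\label{estP}\\
QAQ=O(\delta),\quad QA^2Q=\tfrac N2Q+O(\delta N).\label{estQ}
\end{gather}
These estimates are proved in the End Matter.

They imply $PAQ=APQ\simeq0$ and $PBQ=PQB\simeq0$.
We also need $PBAQ\simeq0$.
For $X=S_i^zS_j^z$, the projection $Q'=XQX$ commutes with $B$, and $PQ'=XPQX\simeq0$.
Thus $PBXQ=PQ'BX\simeq0$, and we sum over $i<j$.

On the external direct sum $\cH_0=\Ran P\oplus\Ran Q$, define the commuting operators $h=A\oplus B$ and $\kappa=\Gamma^2\oplus\frac12$.
Map $\cH_0$ into the spin space by
\begin{equation}
I(u,v)=u+v,\qquad Y(u,v)=Bu+Av .
\end{equation}
Then $HI=Ih+Y$, and the estimates above give
\begin{equation}
I^\dagger I\simeq1,\quad I^\dagger Y=O(\delta),\quad Y^\dagger Y=N\kappa+O(\delta N).
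\end{equation}
Introduce the isometry $U=I(I^\dagger I)^{-1/2}\simeq I$, the projection $W=1-UU^\dagger$, and $L=WHU$.
We have $L\simeq WY=Y+O(\delta)$.
Since $WP=WQ=0$, we also have $\|WHW\|\le(1+\Gamma)\ep N$.
Therefore
\begin{equation}\label{blocks}
\begin{gathered}
U^\dagger HU=h+O(\delta),\qquad WHW=O(\delta N),\\
L^\dagger L=N\kappa+O(\delta N).
\end{gathered}
\end{equation}

For $\lambda\ge cN/2$, the block $WHW+\lambda$ is positive.
So $H+\lambda$ has as many negative eigenvalues as its Schur complement
\begin{multline}
U^\dagger HU+\lambda-L^\dagger(WHW+\lambda)^{-1}L\\
=h+\lambda-N\kappa/\lambda+O(\delta).
\end{multline}
For scalars $x$ and $\kappa>0$, the function $\lambda\mapsto x+\lambda-N\kappa/\lambda$ on $(0,\infty)$ has derivative at least $1$ and vanishes at $-\varphi_\kappa(x)$.
Moreover, the eigenvalues of $\tilde h=\varphi_\kappa(h)$ are the $\tilde\cE_k$, apart from omitted terms of size $O(\ep N)$.
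Hence there is a constant $c_1$ such that, for all $\lambda\ge cN/2$,
\begin{align}
\#\{k:\tilde\cE_k<-\lambda-c_1\delta\}&\le\#\{k:\cE_k<-\lambda\}\notag\\
&\le\#\{k:\tilde\cE_k\le-\lambda+c_1\delta\}.
\end{align}
This proves (a).

\para{Proof of Theorem~\ref{t:SK}: Gibbs state}
Since $\beta f_R>\ln2$, we can choose $0<c<\frac12\min(u_\SK,u_R)$ such that $2^Ne^{3\beta cN}\le e^{-cN}Z_R$ for large $N$.
Let $\cH_-\subset\cH_0$ be the spectral subspace $h\le-cN$.
From now on, restrict $h,\kappa,\tilde h,I,U,L$ to $\cH_-$.
There
\begin{equation}\label{shift}
\tilde h=h+N\kappa h^{-1}+O(1/N),
\end{equation}
and $N\kappa h^{-1}$ is bounded.

Put $\tilde Z=\Tr e^{-\beta\tilde h}$.
Since $\tilde h\le h$, we have $\tilde Z\ge(1-e^{-cN})Z_R$.
Levels above $-2cN$ contribute at most $e^{-cN}Z_R$ to each of $Z$ and $\tilde Z$.
Part (a) matches the remaining levels, so $Z=(1+O(\delta))\tilde Z$.

Under $\rho_\SK$, the variable $-H_\SK/N$ concentrates at $u_\SK$; under $\rho_R$, $-B/N$ concentrates at $u_R$.
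This follows from the exponential Markov inequality, because the convex functions $N^{-1}\ln Z_\SK$ and $N^{-1}\ln Z_R$ of $\beta$ converge locally uniformly to $C^1$ limits.
With \eqref{shift} we obtain
\begin{equation}\label{mix}
\big\|Ie^{-\beta\tilde h}I^\dagger-w_\SK\rho_\SK-w_R\rho_R\big\|_1=o(w_\SK+w_R).
\end{equation}
Taking the trace proves (b).

For (c), consider the dressed map $T_0=U+Lh^{-1}$.
Using $U^\dagger L=0$, $U^\dagger HL=L^\dagger L$ and \eqref{blocks}, we find
\begin{align}
T_0^\dagger T_0&=1+N\kappa h^{-2}+O(\delta/N),\\
T_0^\dagger HT_0&=h+2N\kappa h^{-1}+O(\delta).
\end{align}
Since $\|h\|=O(N)$, the isometry $T=T_0(T_0^\dagger T_0)^{-1/2}$ satisfies
\begin{equation}
T^\dagger HT=\tilde h+O(\delta),\qquad T=I+O(N^{-1/2}).
\end{equation}
The relative entropy of $\rho'=Te^{-\beta\tilde h}T^\dagger/\tilde Z$ with respect to $\rho$ is therefore
\begin{equation}
\Tr\rho'\ln\rho'+\beta\Tr\rho'H+\ln Z=\ln\frac Z{\tilde Z}+O(\delta)=O(\delta).
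\end{equation}
Pinsker's inequality gives $\|\rho-\rho'\|_1\to0$, and \eqref{mix} yields (c).
All estimates are uniform on compact parameter sets.

\para{Proof of Theorem~\ref{t:gen}: lower bound}
Let $M$, $s$ and $\psi_1,\dots,\psi_M$ be optimal in \eqref{Phi}, and put $t=\Gamma\sqrt{2Ns}$.
The variables $X_j=-\braket{\psi_j|R|\psi_j}$ are centered Gaussian with covariances $Nc_{jk}$, where
\begin{equation}
c_{jk}=\sum_\xi|\braket{\xi|\psi_j}|^2|\braket{\xi|\psi_k}|^2 .
\end{equation}
Orthonormality gives $\sum_kc_{jk}\le1$.
We can therefore select greedily at least $M/N$ indices with $c_{jk}\le1/N$ for $j\ne k$.
Among them, there are $M'\ge M/N^2$ indices whose values $\|\psi_j\|_4^2$ lie in a common interval $[\nu,\nu+1/N]$, with $0\le\nu\le1$.

From these indices form $n=\lfloor M'/l\rfloor$ disjoint groups of size $l=\max(1,\lfloor e^sM'/M\rfloor)$.
Then
\begin{equation}
l\ge e^s/(2N^2),\qquad n\ge Me^{-s}/(2N^2).
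\end{equation}
Within a group, $\bE(X_j-X_k)^2\ge2(N\nu^2-1)$ for $j\neq k$.
The expected maximum of $l$ independent standard Gaussians is at least $\sqrt{2\ln l}-O(1)$.
The Sudakov-Fernique inequality~\cite{BLM} thus gives, in each group,
\begin{equation}
\Gamma\,\bE\max_jX_j\ge t\nu-O(\sqrt{N\ln N}).
\end{equation}
Also $-\braket{\psi_j|A|\psi_j}\ge\Lambda_M(t)-t\nu-O(1)$.

In Peierls' inequality $Z\ge\sum_je^{-\beta\braket{\psi_j|H|\psi_j}}$, keep the largest term of each group.
The arithmetic-geometric mean inequality gives
\begin{equation}
\beta^{-1}\bE\ln Z\ge\beta^{-1}\ln n+\Lambda_M(t)-O(\sqrt{N\ln N}).
\end{equation}
Finally, $\beta^{-1}\ln Z$ is $\Gamma\sqrt N$-Lipschitz in the standard Gaussian vector $(E_\xi/\sqrt N)$.
By Gaussian concentration~\cite{BLM}, it falls more than $\Gamma N^{3/4}$ below its mean with probability at most $e^{-\sqrt N/2}$.
This proves the lower bound.

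\para{Proof of Theorem~\ref{t:gen}: upper bound}
As in Refs.~\cite{MW20,Shi}, we split the deep configurations into small clusters.
Since $A$ need not be local, we define the clusters through a truncated resolvent instead of the Hamming distance.

For $|\lambda|\le3N^b$ and $1\le\gamma\le N^b$, define by functional calculus
\begin{equation}\label{G}
G=[\max(A+\lambda,\gamma)]^{-1}.
\end{equation}
Then $A+\lambda\le G^{-1}$ and $1\le G^{-1}\le4N^b$.
For a nonempty set $C\subset\{\pm\}^N$ with projection $P_C$, put
\begin{equation}\label{rC}
1/r_C=\max_{\|\phi\|=1}\|P_CG^{1/2}\phi\|_4^2 .
\end{equation}
The following deterministic lemma turns such sets into orthonormal trial states.

\begin{lm}\label{l:trial}
Let $\cC$ be a nonempty family of nonempty sets, with each $\xi$ belonging to at most $d$ of them.
If $r_C\le t\le N^b$ for all $C\in\cC$, then $\Lambda_M(t)\ge\lambda-1$ for some $M\ge|\cC|/(2^{10}N^{4b}d)$.
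\end{lm}

\begin{proof}
A maximizer $\phi$ in \eqref{rC} lies in $\Ran(G^{1/2}P_C)$.
The unit vector $\psi_C=G^{1/2}\phi/\|G^{1/2}\phi\|$ satisfies
\begin{equation}
t\|\psi_C\|_4^2\ge\braket{\psi_C|G^{-1}|\psi_C}\ge\braket{\psi_C|A|\psi_C}+\lambda .
\end{equation}
Moreover, $\psi_C=G\chi$ with $\chi$ supported in $C$ and $\|\chi\|\le4N^b$.
Hence
\begin{equation}
\sum_C\ket{\psi_C}\bra{\psi_C}\le16N^{2b}\sum_CGP_CG\le16N^{2b}d .
\end{equation}

Let $\theta=1/(8N^b)$.
Suppose $n\ge0$ orthonormal vectors have been chosen, and let $\Pi$ project onto their span.
If $16N^{2b}dn<\theta^2|\cC|$, then $\|\Pi\psi_C\|<\theta$ for some $C$.
We append the normalization of $(1-\Pi)\psi_C$, which is within $2\theta$ of $\psi_C$.
The function $t\|\psi\|_4^2-\braket{\psi|A|\psi}$ is $4N^b$-Lipschitz on the unit sphere, so it is at least $\lambda-1$ at the new vector.
The procedure stops only when $n\ge\theta^2|\cC|/(16N^{2b}d)$.
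\end{proof}

Now set $\gamma=1$, $\ep=N^{-1/4}$ and $K=\lceil4\sqrt N\rceil$.
Let $S=\{\xi:|E_\xi|>\ep N\}$, $Q=P_S$ and $V=\Gamma|R|Q$, so that
\begin{equation}\label{HV}
H\ge A-V-\Gamma\ep N .
\end{equation}
We work on the event $\|R\|\le2N$, whose complement has probability at most $2^{N+1}e^{-2N}$.

Fix an integer $\lambda$ with $|\lambda|\le3N^b$.
Join distinct configurations $\xi,\xi'$ if $|\braket{\xi|G|\xi'}|>N^{-4}$.
This deterministic graph has degree at most $N^8$, because $\|G\|\le1$.
Let $G'$ consist of the off-diagonal entries of $G$ of modulus at most $N^{-4}$.
Bounding the row sums of $G-G'$ gives $\|G'\|\le N^8+2$.

By Lemma~\ref{l:sparse} in the End Matter, except with probability $2e^{-N/2}$, all connected components $C$ of $S$ have fewer than $K$ elements and $\|QG'Q\|\le2KN^{-3}$.
The matrix $G-G'$ does not connect different components.
Writing $V_C=VP_C$, we get
\begin{equation}\label{clusters}
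\Big\|V^{1/2}GV^{1/2}-\sum_CV_C^{1/2}GV_C^{1/2}\Big\|\le\frac{8\Gamma K}{N^2}\le\frac1N .
\end{equation}
By the Cauchy-Schwarz inequality and \eqref{rC},
\begin{equation}
\|V_C^{1/2}GV_C^{1/2}\|=\|G^{1/2}V_CG^{1/2}\|\le\Gamma|E_C|/r_C,
\end{equation}
where $|E_C|^2=\sum_{\xi\in C}E_\xi^2\le4N^2K$.
A block can thus have an eigenvalue above $1-1/N$ only if $r_C/\Gamma\le4N\sqrt K$ and
\begin{equation}\label{active}
|E_C|\ge r_C/\Gamma-4\sqrt K .
\end{equation}

We count such blocks by a first-moment estimate.
For every connected set $C$ of the graph with $|C|<K$, let $s(C)$ be the least integer $s\ge0$ such that
\begin{equation}
r_C\le t_s:=\Gamma\big(\sqrt{2Ns}+2\sqrt{NK}\big).
\end{equation}
The blocks in question have $s(C)\le N^2$.
Gaussian concentration gives ${\rm Prob}[|E_C|\ge\sqrt{NK}+\sqrt{2Nx}]\le e^{-x}$ for $x\ge0$.
So \eqref{active} has probability at most $e^{1-s(C)}$.

Let $m_s$ count the sets with $s(C)=s$, and let $n_s$ count those among them that satisfy \eqref{active}.
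By Markov's inequality,
\begin{equation}\label{ns}
n_s\le m_se^{\sqrt N-s}
\end{equation}
except with probability $e^{1-\sqrt N}$.
A union bound makes all these estimates hold simultaneously for all the integers $\lambda$ and $s\le N^2$, except with probability $e^{-\sqrt N/2}$.

Given $k$, choose $\lambda=\lceil-\cE_k-\Gamma\ep N\rceil-1$.
By \eqref{HV}, $A+\lambda-V$ has at least $k$ negative eigenvalues.
The operator $G^{-1}-(A+\lambda)$ has rank $n_A$, the number of eigenvalues of $A$ below $1-\lambda$.
The negative eigenvalues of $G^{-1}-V$ are as many as the eigenvalues of $V^{1/2}GV^{1/2}$ above $1$ (the Birman-Schwinger principle).
With \eqref{clusters}, this gives
\begin{equation}
k\le n_A+K\sum_{s\le N^2}n_s .
\end{equation}

If $n_A\ge k/2$, eigenvectors of $A$ show that $\Lambda_{n_A}(0)\ge\lambda-1$.
Thus $N\Phi_N\ge\lambda-1+\beta^{-1}\ln(k/2)$.

Otherwise $n_s\ge k/[2K(N^2+1)]$ for some $s$, and in particular $n_s\ge1$.
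Each configuration lies in at most $d=KN^{16K}$ connected sets of size below $K$ (see the proof of Lemma~\ref{l:sparse}).
Lemma~\ref{l:trial} and \eqref{ns} provide an $M$ with
\begin{equation}
\Lambda_M(t_s)\ge\lambda-1,\quad\ln M\ge\ln n_s+s-O(\sqrt N\ln N).
\end{equation}
For $s'=\min(s,\ln M)$, it follows that $s-s'=O(\sqrt N\ln N)$ and $\ln M-s'\ge\ln k-O(\sqrt N\ln N)$.
Hence $t_s-\Gamma\sqrt{2Ns'}=O(N^{3/4}\sqrt{\ln N})$.
Since $\Lambda_M$ is $1$-Lipschitz, we may insert $(M,s')$ in \eqref{Phi}.

In both cases we obtain, uniformly in $k$ and $\beta$,
\begin{equation}
-\cE_k+\frac{\ln k}\beta\le N\Phi_N+O\big((1+\beta^{-1})N^{3/4}\sqrt{\ln N}\big).
\end{equation}
Finally $Z\le(N+1)\max_kke^{-\beta\cE_k}$, because $\sum_{k\le2^N}1/k\le N+1$.
This completes the proof.

\para{Proof of Theorem~\ref{t:explicit}}
By Theorem~\ref{t:gen} and the Borel-Cantelli lemma, $f_N-\Phi_N\to0$ almost surely.
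Taking $s=0$ and eigenvectors of $A$ in \eqref{Phi}, and using the same harmonic sum, gives $\liminf\Phi_N\ge f_A$.

For (a), Peierls' inequality in the $x$ basis gives $f_N\ge f_N^D$.
For the upper bound, put $\eta=\max(1,\max_\xi\|(A-D)\ket\xi\|)$ and $\ep=\max(N^{-1/4},\sqrt{\eta/N})=o(1)$.
Lemma~\ref{l:sparse}(i) gives $\|(A-D)Q\|\le3\ep N$ for large $N$, almost surely.
With $Q^\perp=1-Q$, this implies
\begin{equation}
H\ge Q(D+\Gamma R)Q+Q^\perp AQ^\perp-(6+\Gamma)\ep N .
\end{equation}
By eigenvalue interlacing, the partition functions of the two blocks are at most those of $D+\Gamma R$ and $A$.
This proves (a).

For (b), note that if $\mu((x,\infty))>0$, then a nonvanishing fraction of the eigenvalues of $-A/N$ exceed $x$.
Thus $e_0\le f_A$.
For $0<\theta\le e-e_0$, take $\lambda=eN$ and $\gamma=\theta N$ in \eqref{G}.
Then
\begin{equation}\label{NG}
NG=F(-A/N),\qquad F(x)=1/\max(e-x,\theta),
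\end{equation}
and $\int F\,d\mu=1/r(e)$.

The diagonal part of \eqref{mu} gives $r_{\{\xi\}}=1/\braket{\xi|G|\xi}=N(r(e)+o(1))$ uniformly in $\xi$.
Apply Lemma~\ref{l:trial} to all singletons.
It yields $\ln M=N\ln2-O(\ln N)$ and $\Lambda_M(t)\ge eN-1$ with $t=N(r(e)+o(1))$.
If $r(e)<\Gamma\beta_c$, then $s=t^2/(2N\Gamma^2)$ is admissible in \eqref{Phi}.
Since $r$ is continuous and strictly increasing, the lower bound in \eqref{imp} follows.

For the upper bound, take optimal $M,s,\psi_j$ and put $t=\Gamma\sqrt{2Ns}\le\Gamma\beta_cN$.
The sequence $\Lambda_M(t)/N$ lies between $f_A-\beta^{-1}\ln2-o(1)$ and $f_A+\Gamma\beta_c+o(1)$.
Pass to a subsequence that realizes $\limsup\Phi_N$ and on which $\Lambda_M(t)/N$ has a limit $e$.
Fix $\theta>0$.
Let $\Pi$, of rank $n$, be the spectral projection for $-A>(e-\theta)N$.
If $M\le N^{b+1}n$ infinitely often, then counting these eigenvalues gives $\limsup\Phi_N\le f_A+\theta$.

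Otherwise $n/2^N\to0$, so $e-\theta\ge e_0$ and \eqref{NG} applies.
Some $\psi=\psi_j$ has $\braket{\psi|\Pi|\psi}\le n/M<N^{-b-1}$.
Since $G^{-1}\le A+eN+O(N^b)\Pi$, we get
\begin{equation}\label{psi1}
\theta N\le\braket{\psi|G^{-1}|\psi}\le t\|\psi\|_4^2+o(N).
\end{equation}
There is a diagonal $v\ge0$ with $\sum_\xi v_\xi^2=1$ and $\|\psi\|_4^2=\braket{\psi|v|\psi}$.
Hence
\begin{equation}\label{psi2}
\|\psi\|_4^2\le\|G^{1/2}vG^{1/2}\|\braket{\psi|G^{-1}|\psi}.
\end{equation}
For $\tau>0$, the set $C=\{\xi:v_\xi>\tau\}$ has at most $\tau^{-2}$ elements.
Using \eqref{mu} and $v\le1$,
\begin{equation}
N\|G^{1/2}vG^{1/2}\|\le\frac\tau\theta+N\|P_CGP_C\|\le\frac\tau\theta+\frac1{r(e)}+o(1).
\end{equation}
Combine this with \eqref{psi1} and \eqref{psi2}, and let $\tau\to0$ after $N\to\infty$.
We find $t/N\ge r(e)-o(1)$.
Thus $r(e)\le\Gamma\beta_c$ and $s/N\ge r(e)^2/(2\Gamma^2)-o(1)$.
As $M\le2^N$, the supremum in \eqref{imp} bounds $\limsup\Phi_N$.
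Since $\theta$ was arbitrary, (b) follows.

\para{Proof of Corollary~\ref{c:iff} and Eq.~\eqref{AF}}
For classical $A$, with $\bE_\sigma$ the uniform average,
\begin{equation}\label{Fourier}
\braket{\xi|F(-A/N)|\xi'}=\bE_\sigma\Big[F\Big(\!-\frac{A(\sigma)}N\Big)\prod_{i:\xi_i\ne\xi_i'}\sigma_i\Big].
\end{equation}
If $A(\sigma)/N\to0$ in probability, \eqref{mu} holds with $\mu=\delta_0$.
Then $r(e)=e$, and \eqref{imp} becomes \eqref{max}.

Suppose instead that this convergence fails.
The variables $-A(\sigma)/N$ have mean zero, and they are uniformly bounded above because $f_A$ is finite.
They are therefore tight, and a subsequence converges in law to some $\mu\ne\delta_0$.
By Fatou's lemma, $\mu$ has nonnegative mean.
Jensen's inequality then gives $r(e)<e$ for all $e>e_0$: it is strict unless $\mu$ is a point mass, and in that case the mean is positive.

Fix $\beta$, and take $\Gamma\ge\beta_c/\beta$ so large that $e=\Gamma\beta_c$ exceeds $e_0$ and $f_A$.
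Then $\max(f_A,f_R)=e$.
By \eqref{Fourier}, the diagonal part of \eqref{mu} holds along the subsequence.
The lower bound in \eqref{imp} is strictly larger than $e$, so \eqref{max} fails.

For the antiferromagnet, $A(\sigma)=[(\sum_i\sigma_i)^2-N]/2$.
This gives the stated $f_A$, and $\mu$ is the law of $(1-g^2)/2$ for a standard Gaussian $g$.
Flipping one spin changes $A(\sigma)$ by $O(\sqrt N)$ in mean absolute value.
The off-diagonal entries in \eqref{Fourier} are therefore $O(N^{-1/2})$, and \eqref{mu} holds.
For $e=(1+y^2)/2$ with $y>0$, we have $1/r(e)=\bE[2/(y^2+g^2)]=2\omega(y)/y$.
Substitution in \eqref{imp} proves \eqref{AF}.

\para{Discussion}
In the SK model with a transverse random energy field, each term shifts the low-lying levels of the other by an amount of order one.
These shifts change the weights of the two phases, but each phase keeps its classical Gibbs state.
For more general Hamiltonians, a deep REM configuration can hybridize with other configurations on an extensive energy scale.
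Theorem~\ref{t:gen} accounts for this effect, and Eq.~\eqref{AF} shows that it can change the phase diagram.

We have not optimized the error exponents.
Theorem~\ref{t:gen} is a statement at finite $N$; for a general sequence of Hamiltonians, $\Phi_N$ need not converge or be easy to compute.
It would be interesting to describe the Gibbs state in the hybridized phase with the precision of Theorem~\ref{t:SK}.

\section*{End Matter}

\subsection*{Restriction to deep configurations}
We use two inequalities from Ref.~\cite{Tro} (Theorems 1.1 and 1.3) for independent Hermitian $n\times n$ matrices $Y_j$.
If $0\le Y_j\le\ell$ and $\|\sum_j\bE Y_j\|\le m$, then
\begin{equation}\label{Cher}
{\rm Prob}\Big[\Big\|\sum_jY_j\Big\|\ge K\ell\Big]\le n\Big(\frac{em}{K\ell}\Big)^K .
\end{equation}
If $\bE Y_j=0$ and $Y_j^2\le B_j$ with $B_j$ deterministic and $\|\sum_jB_j\|\le\sigma^2$, then
\begin{equation}\label{Hoef}
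{\rm Prob}\Big[\Big\|\sum_jY_j\Big\|\ge t\Big]\le2n\,e^{-t^2/(8\sigma^2)} .
\end{equation}

Parts (i) and (ii) below are very sparse versions of random restriction estimates in the theory of matrix paving~\cite{BT}.
Part (iii) adapts the cluster bound of Refs.~\cite{MW20,Shi}.

\begin{lm}\label{l:sparse}
Fix $a>0$.
Let $N^{-1/4}\le\ep\le1$, $K=\lceil4\ep^{-2}\rceil$, $S=\{\xi:|E_\xi|>\ep N\}$ and $Q=P_S$.
Let $X$ be deterministic with $\|X\|\le N^a$, and let $\eta\ge N^{-a}$.
For $N\ge N_0(a)$, each of the following holds with probability at least $1-e^{-N/2}$.

(i) If $\|X\ket\xi\|\le\eta$ for all $\xi$, then $\|XQ\|\le\sqrt K\eta$.

(ii) If $X$ is Hermitian, with zero diagonal and entries of modulus at most $\eta$, then $\|QXQ\|\le2NK\eta$.

(iii) In a given graph on $\{\pm\}^N$ of degree at most $N^a$, all connected subsets of $S$ have fewer than $K$ elements.
\end{lm}

\begin{proof}
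Each $\xi$ belongs to $S$ independently with probability $p\le2e^{-\ep^2N/2}$.
Since $\ep^2N\ge\sqrt N$, for any fixed $a'$ and large $N$ we have
\begin{equation}\label{pK}
(N^{a'}p)^K\le e^{-4N/3}.
\end{equation}
Each failure probability below is thus at most $2N2^Ne^{-4N/3}\le e^{-N/2}$.

(i) Apply \eqref{Cher} to $XQX^\dagger=\sum_{\xi\in S}X\ket\xi\bra\xi X^\dagger$, with $\ell=\eta^2$ and $m=pN^{2a}$.

(ii) Write $X=\sum_{i=1}^N(X_i+X_i^\dagger)$.
Here $X_i$ keeps the entries $(\xi,\xi')$ for which $\xi$ and $\xi'$ first differ at site $i$, with $\xi_i=+$.
It is a direct sum of submatrices of $X$, so $\|X_i\|\le\|X\|$.
We have $QX_iQ=Q_+X_iQ_-$, where $Q_\pm$ project onto $S\cap\{\xi_i=\pm\}$ and are independent.

Apply \eqref{Cher} with $n=1$ to the squared norm of each column of $Q_+X_i$.
By a union bound, all columns have norm at most $\sqrt K\eta$, except with probability $2^Ne^{-4N/3}$.
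Conditionally on $Q_+$, the argument for (i) gives $\|Q_+X_iQ_-\|\le K\eta$.
Now sum over $i$.

(iii) A connected set of size $k$ containing a given vertex is the range of a walk of length $2(k-1)$ from that vertex, obtained by traversing a spanning tree.
There are at most $N^{2ak}$ such sets.
Any larger connected set contains one of size $K$, so the failure probability is at most $2^N(N^{2a}p)^K$.
\end{proof}

\subsection*{Derivation of Eqs.~\eqref{estP} and \eqref{estQ}}
All exceptional probabilities below are summable in $N$, so the Borel-Cantelli lemma applies.
Gaussian tails and union bounds give $\|A\|,\|R\|\le2N$ and $\max_{i<j}|J_{ij}|\le\ln N$.
The chi-square tail bound gives $N^{-1}\sum_{i<j}J_{ij}^2=N/2+O(\sqrt N)$.

Let $q=2^{-N}\Tr P$.
Each diagonal entry of $A$ in the $z$ basis is a centered Gaussian of variance at most $N/2$.
Hence $\bE q\le2e^{-\ep^2N}$, and Markov's inequality gives $q\le e^{-\ep^2N/2}$ for large $N$.
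Since $P$ is diagonal in the $z$ basis, $\braket{\xi|P|\xi}=q$ for every $\xi$.

Condition on $J$.
For a function $F$ with $|F|\le4N^2$, put $\bar F=\bE F(E_\xi)$ and
\begin{equation}
Y_\xi=(F(E_\xi)-\bar F)\,P\ket\xi\bra\xi P .
\end{equation}
Then $Y_\xi^2\le64N^4q\,P\ket\xi\bra\xi P$, so we may take $\sigma^2=64N^4q$ in \eqref{Hoef}.
Except with probability $2^{N+1}e^{-N}$,
\begin{equation}
\|PF(R)P-\bar FP\|\le\sqrt{512N^5q}\simeq0 .
\end{equation}
Choose $F(x)$ to be $1_{|x|>\ep N}$, $x1_{|x|\le2N}$ and $x^21_{|x|\le2N}$ in turn.
The means are $\simeq0$, $0$ and $\simeq N$.
Since $\|PQ\|^2=\|PQP\|$ and $\|R\|\le2N$, this proves \eqref{estP}.

In the $x$ basis, $A$ has zero diagonal and entries of modulus at most $N^{-1/2}\ln N$.
The diagonal entries of $A^2$ equal $N^{-1}\sum_{i<j}J_{ij}^2$.
Each off-diagonal entry of $A^2$ is a sum of at most $2N$ terms $J_{ij}J_{kl}/N$, so its modulus is at most $2\ln^2N$.
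Both matrices connect only configurations at Hamming distance at most $4$.
Applied to this graph, Lemma~\ref{l:sparse}(iii) shows that each row of $QAQ$ and $QA^2Q$ has fewer than $K=O(N^{1/3})$ nonzero entries.
Bounding the norms by row sums gives
\begin{align}
\|QAQ\|&=O(N^{-1/6}\ln N),\\
\|Q(A^2-N/2)Q\|&=O(\sqrt N+N^{1/3}\ln^2N),
\end{align}
which proves \eqref{estQ}.

\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. {\bf 35}, 1792 (1975).
\bibitem{Der} B. Derrida, Phys. Rev. B {\bf 24}, 2613 (1981).
\bibitem{Tal} M. Talagrand, The Parisi formula, Ann. Math. {\bf 163}, 221 (2006).
\bibitem{Bov} A. Bovier, {\it Statistical Mechanics of Disordered Systems} (Cambridge University Press, 2006), Chap. 9.
\bibitem{AL} P. M. Aronow and P. Lopatto, Overlap structure of mixed even $p$-spin models, arXiv:2609.17442.
\bibitem{Lop} P. Lopatto, Full replica symmetry breaking in the Sherrington-Kirkpatrick model, arXiv:2607.11756.
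\bibitem{Gol} Y. Y. Goldschmidt, Phys. Rev. B {\bf 41}, 4858 (1990).
\bibitem{MW20} C. Manai and S. Warzel, Phase diagram of the quantum random energy model, J. Stat. Phys. {\bf 180}, 654 (2020).
\bibitem{MW22} C. Manai and S. Warzel, Generalized random energy models in a transversal magnetic field: Free energy and phase diagrams, Probab. Math. Phys. {\bf 3}, 215 (2022); The de Almeida-Thouless line in hierarchical quantum spin glasses, arXiv:2106.01180.
\bibitem{KMW} A. Kouraich, C. Manai, and S. Warzel, The quantum random energy model is the limit of quantum $p$-spin glasses, arXiv:2505.02458.
\bibitem{MW23} C. Manai and S. Warzel, Spectral analysis of the quantum random energy model, Commun. Math. Phys. {\bf 402}, 1259 (2023).
\bibitem{Shi} N. Shiraishi, Exactly solvable quantum spin-glass model with 1RSB-fullRSB transition, arXiv:2410.03079.
\bibitem{Pan} D. Panchenko, On differentiability of the Parisi formula, Electron. Commun. Probab. {\bf 13}, 241 (2008).
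\bibitem{ALR} M. Aizenman, J. L. Lebowitz, and D. Ruelle, Commun. Math. Phys. {\bf 112}, 3 (1987).
\bibitem{HL} B. I. Halperin and M. Lax, Phys. Rev. {\bf 148}, 722 (1966); J. Zittartz and J. S. Langer, Phys. Rev. {\bf 148}, 741 (1966).
\bibitem{Jor} T. J\"org, F. Krzakala, J. Kurchan, and A. C. Maggs, Phys. Rev. Lett. {\bf 101}, 147204 (2008).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, {\it Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{Tro} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. {\bf 12}, 389 (2012).
\bibitem{BT} J. Bourgain and L. Tzafriri, Israel J. Math. {\bf 57}, 137 (1987); J. A. Tropp, The random paving property for uniformly bounded matrices, Studia Math. {\bf 185}, 67 (2008).
\end{thebibliography}

\end{document}
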